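\documentclass[journal,onecolumn,a4paper,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{defn}{Definition}
\newtheorem{exmp}{Example}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\rc}{r^{\mathrm{c}}_f}
\newcommand{\rlc}{r^{\mathrm{lc}}_f}
\DeclareMathOperator{\row}{row}

\begin{document}
\title{On the Cost of Coset-Wise Coding for Linear Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A function-correcting code (FCC) for a linear function is called coset-wise if its parity depends only on the function value. Premlal and Rajan gave a class of linear functions for which this restriction costs nothing. We ask how much it can cost. For every linear function, every finite field and every number $t$ of errors, we show that some linear coset-wise FCC has at most twice the redundancy of the best unrestricted FCC. The factor two cannot be lowered for any field or any $t$, even for non-linear coset-wise codes. For binary functions of $k$ bits and fixed $t$, we show that the loss is only an additive constant if the kernel has $2t+2$ disjoint information sets. The reason is that every such kernel is a subcode of a shortened BCH code of redundancy $t\log k+O(1)$. For a random binary linear function of rank $l$ and fixed $t\ge2$, we show that linear coset-wise coding has a sharp threshold at $l/k=1-1/t$. With high probability it loses an additive constant at or above the threshold, and a constant factor at every fixed positive ratio below it. We also find its redundancy up to $O(\log\log k)$ whenever $l/k\le(t-1)/(2t-1)$.
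\end{abstract}

\section{Introduction}

A receiver often needs only one attribute of a transmitted message. Function-correcting codes (FCCs), introduced by Lenz, Bitar, Wachter-Zeh and Yaakobi \cite{FCC}, are designed for this situation. The message $u$ is sent along with a parity vector, and the receiver has to recover $f(u)$ in the presence of up to $t$ symbol errors. A basic construction of \cite{FCC} computes the parity from $f(u)$ alone. For a linear function this gives one parity vector to each coset of the kernel, and Premlal and Rajan \cite{PR} call it coset-wise coding. Such a parity can be produced by a party that knows only the function value, and it need not be updated when the message changes within a coset.

It is shown in \cite[Sec.~IV-D]{PR} that coset-wise coding is optimal if the distinct non-zero columns of the matrix of $f$ are linearly independent. Further bounds on the redundancy of FCCs are given in \cite{GXZZ,LyS}. Linear FCCs and a Hamming-type bound are studied in \cite{RRHH}. Ho \cite{Ho} determined the optimal redundancy of linear FCCs for linear functions when $t=1$, and the cost of requiring a systematic encoding is examined in \cite{Ho,RJR}. As far as we know, the cost of requiring a coset-wise encoding has not been determined.

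In this paper, we ask how much coset-wise coding can lose, and for which functions it loses almost nothing. The worst-case loss turns out to be exactly a factor of two. For typical binary functions and linear coset-wise codes, the loss is not monotone in the rank $l$. With $k$ message bits and fixed $t\ge 2$, the ratio to the optimal redundancy rises from $1$ to $2$ as $l$ goes from $t\log k$ to $2t\log k$. It then falls to $2-1/t$, stays there while $l$ is a small constant fraction of $k$, and returns to $1$ at $l=(1-1/t)k$. Behind this threshold is a question on classical codes: when can a given linear code be enlarged to a $t$-error-correcting code that is as good as a BCH code?

Several of our tools have precedents. Comparing a packing bound with a greedy bound to get a factor of about two is a familiar idea; see Orlitsky \cite{Orl} for its use in zero-error source coding. Here the parity is also subject to errors, and we need a finer count to avoid an additive term. Our second moment argument is organised by subspaces, as in the work of Mosheiff et al.\ \cite{MRRSW} on the configurations that a random linear code contains. Fourier analysis of injective sequences was used by Eberhard, Manners and Mrazovi\'c \cite{EMM}. Lemma~\ref{lem:count} is a characteristic two analogue of the count of $B_h$-sets of integers by Dellamonica et al.\ \cite{DKLRS}.

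\subsection{Contributions and Organisation}
Our results are the following.
\begin{itemize}
\item For all $q,k,t$ and every linear function, linear coset-wise coding needs at most twice the optimal redundancy (Section~\ref{sec:two}: Theorem~\ref{thm:two}).

\item For all $q$ and $t$, we give linear functions for which the loss of the best coset-wise code, linear or not, tends to a factor of two (Section~\ref{sec:two}: Theorem~\ref{thm:tight}).

\item For fixed $t$, every binary linear code of length $k$ with $2t+2$ disjoint information sets lies in a shortened BCH code of redundancy $t\log k+O(1)$. Hence coset-wise coding is optimal up to an additive constant for every function with such a kernel (Section~\ref{sec:class}: Theorem~\ref{thm:embed}, Corollary~\ref{cor:class}).

\item For random binary linear functions and fixed $t\ge2$, we determine the ranks at which linear coset-wise coding is asymptotically optimal. We find the leading term of its redundancy outside the range $(t-1)/(2t-1)<l/k<1-1/t$, and give upper and lower bounds inside it (Section~\ref{sec:random}: Theorem~\ref{thm:random}, Corollary~\ref{cor:threshold}).
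\end{itemize}

\subsection{Notations}
We write $[n]=\{1,\dots,n\}$ and $\F_q^*=\F_q\setminus\{0\}$. Hamming weight and distance are $w_H$ and $d_H$, and $\row(M)$ is the row space of a matrix $M$. Logarithms are to base $2$. Implied constants depend only on $q$ and $t$, unless a subscript shows otherwise. An event holds with high probability (w.h.p.) if its probability tends to $1$ as $k\to\infty$.

\section{Preliminaries}
This section contains the definitions, two elementary lemmas, and the known results that we use.

\subsection{Function-Correcting Codes and Coset-Wise Coding}
Throughout, $t\ge1$ and $f(u)=Fu$, where $F\in\F_q^{l\times k}$ has rank $l\ge1$. For $y\in\F_q^l$, let
\[
\|y\|=\min\{w_H(z):Fz=y\}
\]
be the weight of the coset that is mapped to $y$.

\begin{defn}[\cite{FCC,PR}]
An encoding $u\mapsto(u,p(u))$ with $p(u)\in\F_q^r$ is an $(f,t)$-FCC of redundancy $r$ if $d_H(u,v)+d_H(p(u),p(v))\ge2t+1$ whenever $f(u)\ne f(v)$. It is coset-wise if $p(u)=g(f(u))$ for some map $g$, and linear coset-wise if $g$ is linear.
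\end{defn}

The least redundancies in these three classes are denoted by $r_f$, $\rc$ and $\rlc$, so that
\[
r_f\le\rc\le\rlc .
\]
Here $r_f$ is the quantity $r_f(k,t)$ of \cite{PR}, and $\rc$ is the upper bound obtained there from the function distance matrix. A map $g$ gives an FCC if and only if
\begin{equation}\label{eq:coset}
\|y-y'\|+d_H(g(y),g(y'))\ge2t+1\qquad\text{for all }y\ne y'.
\end{equation}

\begin{defn}
A matrix $H$ with $k$ columns is separating if $Hz\ne0$ for every $z$ with $w_H(z)\le2t$ and $Fz\ne0$. Let $\rho_f$ be the least number of rows of a separating matrix $H$ with $\row(H)\subseteq\row(F)$.
\end{defn}

\begin{lem}\label{lem:sep}
If there is a separating matrix with $h$ rows, then $r_f\le h+O(\log(h+1))$. Moreover, $\rho_f\le\rlc\le\rho_f+O(\log(\rho_f+1))$.
\end{lem}
\begin{IEEEproof}
The Varshamov bound \cite{MS} gives a linear code of dimension $h$, distance at least $2t$ and length $h+O(\log(h+1))$. Take the encoding of $Hu$ in this code as the parity. The result is an FCC, and it is linear coset-wise if $\row(H)\subseteq\row(F)$. Conversely, if $p(u)=LFu$ gives an FCC, then $LF$ is separating.
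\end{IEEEproof}

We use the sphere-packing argument in the following form.

\begin{lem}\label{lem:pack}
If an $(f,t)$-FCC of redundancy $r$ exists, then at most $q^r$ pairs $(y,a)\in\F_q^l\times\F_q^r$ satisfy $\|y\|+w_H(a)\le t$.
\end{lem}
\begin{IEEEproof}
For each $y$ with $\|y\|\le t$, choose $z_y$ of weight $\|y\|$ with $Fz_y=y$. For $y\ne y'$ we have $d_H(p(z_y),p(z_{y'}))\ge2t+1-\|y\|-\|y'\|$. So the balls of radius $t-\|y\|$ around the points $p(z_y)\in\F_q^r$ are disjoint.
\end{IEEEproof}

In particular, if $q=2$ and $\ker F$ has no non-zero word of weight at most $2t$, then
\begin{equation}\label{eq:hamming}
r_f\ge\log\sum_{i\le t}\binom ki\ge t\log k-t\log t .
\end{equation}

\subsection{BCH Codes}
Let $Q=2^m$. Identify $\F_Q$ with $\F_2^m$ and put $\phi(\xi)=(\xi,\xi^3,\dots,\xi^{2t-1})\in\F_2^{tm}$. A \emph{locator sequence} is a sequence $x=(x_1,\dots,x_n)$ of distinct elements of $\F_Q^*$. Let $H_x$ be the binary $tm\times n$ matrix with columns $\phi(x_i)$. Its kernel is a shortened BCH code, with the coordinates in the order given by $x$. The following facts are standard \cite[Ch.~9]{MS}.
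\begin{itemize}
\item (B1) \emph{BCH bound:} every non-zero word of $\ker H_x$ has weight at least $2t+1$.
\item (B2) \emph{Carlitz--Uchiyama bound:} $\bigl|\sum_{\xi\in\F_Q}(-1)^{a\cdot\phi(\xi)}\bigr|\le(2t-2)\sqrt Q$ for every non-zero $a\in\F_2^{tm}$.
\end{itemize}
By (B2), a hyperplane contains $\phi(\xi)$ for at most $Q/2+t\sqrt Q$ values of $\xi$. So if $Q\ge4n$ and $Q$ is large in terms of $t$, the columns not used by $x$ span $\F_2^{tm}$. Under these conditions we obtain a third fact.
\begin{itemize}
\item (B3) There is a locator sequence $x'$ of length $tm$, disjoint from $x$, with $H_{x'}$ invertible. By (B1), the encoding $u\mapsto(u,H_{x'}^{-1}H_xu)$ has minimum distance at least $2t+1$.
\end{itemize}

\subsection{Probabilistic Tools}
\emph{Hoeffding's inequality} \cite{Hoe}: the mean of $n$ values drawn without replacement from a list of $\pm1$'s differs from the mean of the list by at least $\lambda$ with probability at most $2e^{-n\lambda^2/2}$.

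\emph{Janson's inequality} \cite[Ch.~2]{JLR}: let $S$ contain the elements of a finite set independently, and let $\mathcal A$ be a family of non-empty subsets. Put $\mu=\sum_{A\in\mathcal A}\Pr[A\subseteq S]$ and $\Delta=\sum\Pr[A\cup A'\subseteq S]$, where the second sum is over ordered pairs of intersecting members, including $A=A'$. Then $S$ contains no member of $\mathcal A$ with probability at most $\exp(-\mu^2/(2\Delta))$.

We also need a special case of the container theorem of Saxton and Thomason. A vertex set of a hypergraph is independent if it contains no edge.

\begin{thm}[{\cite[Cor.~3.6]{ST}}]\label{thm:cont}
For each $s\ge2$ there are $c>0$ and $\delta\in(0,1/2)$ with the following property. Consider an $s$-uniform hypergraph with $v$ vertices and $e\ge1$ edges, and let $0<\tau\le\delta$. Suppose that for $2\le j\le s$, every $j$ vertices lie together in at most $\delta\tau^{j-1}e/v$ edges. Then there is a family of at most $2^{c\tau v\log(1/\tau)}$ vertex sets, each containing at most $e/2$ edges, such that every independent set lies in one of them.
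\end{thm}

\section{The Worst-Case Cost of Coset-Wise Coding}\label{sec:two}
In this section the field and the number of errors are arbitrary.

\subsection{An Upper Bound for All Linear Functions}

\begin{thm}\label{thm:two}
For every linear function $f:\F_q^k\to\F_q^l$ and every $t\ge1$, we have $\rlc\le2r_f$.
\end{thm}
\begin{IEEEproof}
Put $r=r_f$. Comparing the zero message with a unit vector outside the kernel gives $r\ge2t$. If $l=1$, repeating $f(u)$ in $2t$ positions proves the claim, so let $l\ge2$. When $q=2$, there are two unit vectors that, together with $0$, have three distinct function values. The three distances between their parities add up to at least $6t-1$, and each coordinate contributes at most $2$. Hence $r\ge3t$ when $q=2$.

Let
\[
\mathcal E=\{(y,a,b)\in\F_q^l\times\F_q^r\times\F_q^r:\ y\ne0,\ \|y\|+w_H(a)+w_H(b)\le2t\}.
\]
By \eqref{eq:coset}, a matrix $L\in\F_q^{2r\times l}$ gives an FCC unless $Ly=(a,b)$ for some triple in $\mathcal E$. For uniformly random $L$ each of these events has probability $q^{-2r}$, and the $q-1$ non-zero multiples of a triple give the same event. It is therefore enough to prove
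\begin{equation}\label{eq:goal}
|\mathcal E|<(q-1)q^{2r}.
\end{equation}

Let $b_j=\binom rj(q-1)^j$ and $B=\sum_{j\le t}b_j$. Let $U_s$ be the number of pairs $(y,a)$ with $y\ne0$ and $\|y\|+w_H(a)\le s$, and put $U=U_t$. Lemma~\ref{lem:pack} says that $B+U\le q^r$. Define
\[
\theta=\frac{t-1}{(r-t+2)(q-1)},\qquad \gamma=q^{-r}\sum_{i\ge1}b_{t+i}\theta^i .
\]
For $1\le j\le t-1$ we have $b_{j-1}\le\theta b_j$. Since $y\ne0$ implies $\|y\|\ge1$, this gives $U_{s-1}\le\theta U_s$ for $s\le t$. We divide $\mathcal E$ into three parts.

(i) \emph{Triples with $w_H(a)>t$ or $w_H(b)>t$.} Their number is at most $2\sum_{i\ge1}b_{t+i}U_{t-i}\le2\gamma q^rU$.

(ii) \emph{Other triples with $\|y\|+w_H(a)\le t$ or $\|y\|+w_H(b)\le t$.} Their number is at most $2BU$.

(iii) \emph{The remaining triples.} Here $\|y\|+w_H(b)>t$ forces $w_H(a)<t$, so $i=t-w_H(a)$ satisfies $1\le i<\|y\|$. Take a minimum weight $z$ with $Fz=y$. The columns of $F$ on its support are independent, as otherwise its weight could be reduced. Splitting the support into parts of sizes $i$ and $\|y\|-i$ thus gives $\binom{\|y\|}{i}\ge2$ different decompositions $y=y_1+y_2$. For each of them, both $(y_1,a)$ and $(y_2,b)$ are counted by $U$, and these two pairs determine the triple. So there are at most $U^2/2$ such triples.

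With $\alpha=U/q^r$, we get
\[
\frac{|\mathcal E|}{q^{2r}}\le2\gamma\alpha+2\alpha(1-\alpha)+\frac{\alpha^2}{2}\le\frac23(1+\gamma)^2 .
\]
If $q\ge3$, then $\gamma\le\theta<1/2$, and the right side is less than $3/2<q-1$. If $q=2$, then $r\ge3t$ gives $\theta/(1-\theta)\le(t-1)/(t+3)$. Using $b_j\le2^r/\sqrt r$ and $t+3\ge2\sqrt{3t}$, we find
\[
\gamma\le\frac{t-1}{(t+3)\sqrt{3t}}\le\frac16 ,
\]
so $\frac23(1+\gamma)^2\le49/54<1$. In both cases \eqref{eq:goal} holds.
\end{IEEEproof}

\subsection{A Class of Linear Functions for Which the Factor Two Is Needed}

\begin{thm}\label{thm:tight}
Fix $q$ and $t$. For all large $m$ there is a linear function over $\F_q$ with
\[
\rc\ge2tm\qquad\text{and}\qquad r_f\le tm+O(\log m).
\]
Hence $\sup_f\rc/r_f=\sup_f\rlc/r_f=2$, the suprema being over linear functions on $\F_q^k$ for all $k$.
\end{thm}
\begin{IEEEproof}
Divide the message into $2t$ blocks, each indexed by $\F_{q^m}^*$, and let
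\[
f(u)=\Bigl(\sum_\xi u_{1,\xi}\,\xi,\ \dots,\ \sum_\xi u_{2t,\xi}\,\xi\Bigr)\in\F_{q^m}^{2t}.
\]
Every value $y$ has $\|y\|\le2t$. So any $g$ satisfying \eqref{eq:coset} is injective, and $\rc\ge2tm$.

Let $Hu$ consist of the $2t$ block sums $\sum_\xi u_{i,\xi}\in\F_q$, followed by the syndrome of $f(u)$ in a $[2t,t,t+1]$ Reed--Solomon code over $\F_{q^m}$. Suppose that $w_H(z)\le2t$ and $Hz=0$. Each non-zero block of $z$ has weight at least $2$, so $f(z)$ has at most $t$ non-zero components. Its syndrome is zero, so $f(z)=0$. Thus $H$ is separating. It has $tm+2t$ rows over $\F_q$, and Lemma~\ref{lem:sep} gives the bound on $r_f$. The last claim now follows from Theorem~\ref{thm:two}.
\end{IEEEproof}

\begin{exmp}
Take $q=2$, $t=1$ and $m=10$, so that $k=2046$ and $l=20$. Every coset-wise FCC needs at least $20$ parity bits, whereas a shortened Hamming code protects the entire message with $12$.
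\end{exmp}

\section{A Class of Linear Functions for Which the Cost Is Bounded}\label{sec:class}
From now on $q=2$ and $t$ is fixed. The BCH encoding in (B3) is coset-wise exactly when $\ker F\subseteq\ker H_x$. We show that the locators can be chosen to achieve this for a large class of kernels. Recall that an information set of a code of dimension $D$ is a set of $D$ coordinates on which a generator matrix is invertible. We regard the zero code as having any number of disjoint information sets.

\begin{thm}\label{thm:embed}
For each $t$ there is a constant $C_t$ with the following property. Let $K$ be a binary linear code of length $k$ with $2t+2$ pairwise disjoint information sets, and let $Q=2^m\ge C_tk$. Then $K\subseteq\ker H_x$ for some locator sequence $x$ of length $k$ in $\F_Q^*$.
\end{thm}
\begin{IEEEproof}
Put $s=2t+2$, $\eta=1/(8s)$ and $D=\dim K$. We may assume that $D\ge1$. After permuting coordinates, $K$ has a generator matrix $[M_1|\cdots|M_s|M_0]$ with $M_1,\dots,M_s$ invertible. We need disjoint locator sequences $x^{(1)},\dots,x^{(s)},x^{(0)}$ such that
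\begin{equation}\label{eq:system}
\sum_{j=1}^sH_{x^{(j)}}M_j^{\mathsf T}=H_{x^{(0)}}M_0^{\mathsf T}.
\end{equation}

\emph{Step 1: choosing the sets of locators.} For non-empty $T\subseteq\F_Q^*$, define
\[
\widehat T(a)=\frac1{|T|}\sum_{\xi\in T}(-1)^{a\cdot\phi(\xi)},\qquad \Lambda(T)=\sum_{a\ne0}\widehat T(a)^s .
\]
Note that $s$ is even. Let $T$ be a uniformly random set of a given size at least $Q/(4s)$. By (B2) and Hoeffding's inequality, $\E\,\widehat T(a)^s=O(Q^{-s/2})$ for $a\ne0$. Hence $\E\,\Lambda(T)=O(Q^{t-s/2})=O(1/Q)$.

The \emph{cost} of a sequence $x=(x_1,\dots,x_D)$ of distinct elements of $T$ is $\sum_{i=1}^D\Lambda(T\setminus\{x_1,\dots,x_{i-1}\})$. Call $x$ \emph{good} if its cost is at most $\eta$. Choose disjoint sets $T_1,\dots,T_s\subseteq\F_Q^*$ of size $\lfloor Q/(2s)\rfloor$ uniformly at random, and then a uniformly random sequence of $D$ distinct elements in each. For large $C_t$, every set occurring in the costs is uniformly distributed and has size at least $Q/(4s)$. The expected total cost is then $O(D/Q)$, which is at most $\eta^2$ for large $C_t$. By Markov's inequality, we can fix $T_1,\dots,T_s$ so that a random sequence in each $T_j$ is good with probability at least $1-\eta$. Fix any $x^{(0)}$ outside these sets, and call the right side of \eqref{eq:system} $Y_0$.

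\emph{Step 2: a moment bound.} For $Y,A\in\F_2^{tm\times D}$ and a random sequence $x$ in $T_j$, let
\[
\nu_j(Y)=\Pr[x\text{ is good and }H_x=Y],\qquad \widehat\nu_j(A)=\sum_Y\nu_j(Y)(-1)^{\langle A,Y\rangle},
\]
where $\langle\cdot,\cdot\rangle$ is the entrywise inner product. Then $\widehat\nu_j(0)\ge1-\eta$. We claim that
\begin{equation}\label{eq:moment}
\sum_A\widehat\nu_j(A)^s\le e^\eta .
\end{equation}
Take $s$ independent random sequences $x^1,\dots,x^s$ in $T_j$, and let $I_i$ be the indicator of $\sum_{b=1}^s\phi(x^b_i)=0$. By Fourier inversion, the left side of \eqref{eq:moment} is $Q^{tD}$ times the probability that all the sequences are good and $I_1=\dots=I_D=1$.

Condition on the first $i-1$ entries of all the sequences. The next entries are independent and uniform on the sets $T^b_i=T_j\setminus\{x^b_1,\dots,x^b_{i-1}\}$. With $\lambda_i=\frac1s\sum_b\Lambda(T^b_i)$, the AM--GM inequality shows that the conditional expectation of $Q^tI_i$ is
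\[
\sum_a\prod_{b=1}^s\widehat{T^b_i}(a)\le1+\lambda_i\le e^{\lambda_i}.
\]
Since $\lambda_i$ is determined by the first $i-1$ entries, it follows that $\E\prod_{i=1}^D(Q^tI_ie^{-\lambda_i})\le1$. When all the sequences are good we have $\sum_i\lambda_i\le\eta$. This proves \eqref{eq:moment}.

\emph{Step 3: counting solutions.} Choose the sequences $x^{(j)}$ in $T_j$ independently. The probability that all are good and \eqref{eq:system} holds, multiplied by $Q^{tD}$, equals
\[
\sum_A(-1)^{\langle A,Y_0\rangle}\prod_{j=1}^s\widehat\nu_j(AM_j)\ \ge\ (1-\eta)^s-\frac1s\sum_{j=1}^s\sum_{A\ne0}\widehat\nu_j(AM_j)^s .
\]
The map $A\mapsto AM_j$ permutes the non-zero matrices. By \eqref{eq:moment}, the right side is at least $2(1-\eta)^s-e^\eta\ge7/4-e^{1/32}>0$. So \eqref{eq:system} has a solution.
\end{IEEEproof}

\begin{corollary}\label{cor:class}
Let $F$ be binary, and let $F'$ consist of its $k'$ distinct non-zero columns. If $\ker F'$ has $2t+2$ disjoint information sets, then
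\[
t\log k'-O(1)\le r_f\le\rlc\le t\log k'+O(1).
\]
\end{corollary}
\begin{IEEEproof}
The matrices $F$ and $F'$ define the same weights $\|y\|$, and both \eqref{eq:coset} and Lemma~\ref{lem:pack} involve only these weights. A non-zero word of $\ker F'$ meets every information set, so \eqref{eq:hamming} holds with $k'$ in place of $k$. For the upper bound, apply Theorem~\ref{thm:embed} and (B3) with $Q=O(k')$. The resulting parity map is linear and vanishes on $\ker F'$, so it is a linear function of the value.
\end{IEEEproof}

\begin{rem}
The binary functions of \cite[Sec.~IV-D]{PR} are those with $\ker F'=\{0\}$. By Edmonds' theorem on disjoint bases \cite{Edm}, Corollary~\ref{cor:class} allows every kernel in which each subcode of dimension $j$ has support of size at least $(2t+2)j$. The number $2t+2$ in Theorem~\ref{thm:embed} is within one of the best possible. Indeed, the repetition code of length $2t$ has $2t$ disjoint information sets and lies in no code of distance $2t+1$.
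\end{rem}

\section{Random Linear Functions}\label{sec:random}
In this section $t\ge2$ is fixed, $k\to\infty$, $1\le l=l(k)\le k$ and $R=l/k$. The matrix $F$ is uniform among the binary $l\times k$ matrices of rank $l$.

\subsection{The Threshold}
For $0<R<1$, define
\[
\beta_t(R)=\frac1{1-R}+\frac1{R^{t}}\Bigl(t-\frac1{1-R}\Bigr).
\]

\begin{thm}\label{thm:random}
For fixed $t\ge2$ and a random binary linear function of rank $l=Rk$, the following hold w.h.p.
\begin{itemize}
\item[(a)] $r_f=\min\{l,\ t\log k\}+O(\log\log k)$.
\item[(b)] If $R\le\frac{t-1}{2t-1}$, then
\[
\rlc=\min\{l,\ 2t\log k-\log l\}+O(\log\log k).
\]
If $l\le2t\log k-2\log\log k$, then also $\rc\ge l$.
\item[(c)] If $\frac{t-1}{2t-1}\le R\le1-\frac1t$, then
\[
\frac{t-1}{R}-o(1)\le\frac{\rlc}{\log k}\le\min\{2t-1,\ \beta_t(R)\}+o(1).
\]
\item[(d)] If $R\ge1-\frac1t$, then both $r_f$ and $\rlc$ equal $t\log k+O(1)$.
\end{itemize}
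\end{thm}

The function $\beta_t$ is continuous and $\beta_t(1-1/t)=t$, while $(t-1)/R>t$ for $R<1-1/t$. This gives the following.

\begin{corollary}\label{cor:threshold}
In the setting of Theorem~\ref{thm:random}, if $l\le(t+o(1))\log k$ or $l\ge(1-1/t-o(1))k$, then w.h.p.\ $\rlc=r_f+o(\log k)$. For each $\varepsilon>0$ there is $\varepsilon'>0$ such that w.h.p.\ $\rlc\ge(1+\varepsilon')r_f$ whenever $(t+\varepsilon)\log k\le l\le(1-1/t-\varepsilon)k$.
\end{corollary}

\begin{exmp}
For two errors we have $\beta_2(R)=(1-R)/R^2$, and the leading coefficients are as follows.
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
Rank $l$ & $r_f/\log k$ & $\rlc/\log k$\\
\hline
$\lambda\log k$, \ $0<\lambda\le2$ & $\lambda$ & $\lambda$\\
$\lambda\log k$, \ $\lambda\ge2$ & $2$ & $\min\{\lambda,4\}$\\
$k^\gamma$, \ $0<\gamma<1$ & $2$ & $4-\gamma$\\
$Rk$, \ $0<R\le1/3$ & $2$ & $3$\\
$Rk$, \ $1/3<R<1/2$ & $2$ & between $1/R$ and $\min\{3,(1-R)/R^2\}$\\
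$Rk$, \ $1/2\le R\le1$ & $2$ & $2$\\
\hline
\end{tabular}
\end{center}
\end{exmp}

A uniformly random binary matrix has full rank with probability more than $1/4$. So, to prove that a property of $F$ holds w.h.p., we may take the entries of $F$ to be independent and uniform. For the same reason, we may instead take the kernel to be spanned by $k-l$ independent uniform vectors.

\subsection{Lower Bounds}
There are only $2^{hl}$ ways of choosing $h$ rows from $\row(F)$. We compare this number with the probability that a fixed choice is separating. The first lemma is used for small ranks and the second for large ranks.

\begin{lem}\label{lem:janson}
There is $c=c(t)>0$ such that the following holds for large $k$. Let $h\ge1$, let $b\in\F_2^h$ be non-zero, and let $M\in\F_2^{h\times k}$ be uniform. The probability that $Mz=b$ has no solution of weight $2t$ is at most $2\exp(-c\min\{k,\ k^{2t}2^{-h}\})$.
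\end{lem}
\begin{IEEEproof}
If $2^h<k$, append random rows to $M$ and zeros to $b$ until $k\le2^h<2k$. This only removes solutions, and the minimum in the bound is still $k$. So assume that $n=2^h\ge k$.

Extend the columns of $M$ to an infinite sequence of independent uniform vectors. Let $S$ be the set of values among the first $N$, where $N$ is an independent Poisson variable of mean $k/2$. Then $S$ contains each vector independently with probability $p=1-e^{-k/(2n)}=\Theta(k/n)$. Since $\Pr[N\le k]\ge1/2$, the probability in question is at most twice the probability that $S$ has no $2t$-subset with sum $b$.

There are $\Theta(n^{2t-1})$ such subsets of $\F_2^h$, so $\mu=\Theta(k^{2t}/n)$ in Janson's inequality. Two different ones share at most $2t-2$ elements, and $O(n^{4t-2-j})$ pairs share exactly $j$ elements. Hence
\[
\Delta\le\mu+\sum_{j=1}^{2t-2}O(n^{4t-2-j}p^{4t-j})=\mu+O(\mu^2/k),
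\]
and the bound follows.
\end{IEEEproof}

\begin{lem}\label{lem:count}
Let $h\le h^*=\lfloor(2t-1)\log k-4t\log\log k\rfloor$, and let $M\in\F_2^{h\times k}$ be uniform. For large $k$, the probability that $\ker M$ has minimum distance more than $2t$ is at most $(Ck^{-1}\log^2k)^{(t-1)k}$, where $C=C(t)$.
\end{lem}
\begin{IEEEproof}
Appending rows shrinks the kernel, so we may take $h=h^*$. Consider the hypergraph on $\F_2^h$ whose edges are the $2t$-subsets with sum zero. Take $c,\delta$ from Theorem~\ref{thm:cont} with $s=2t$, and put
\[
n=2^h,\qquad \omega=\frac{k}{\log^2k},\qquad \eta=\frac{\delta}{2\,(2t)!},\qquad v_0=\frac{n}{(\eta\omega)^{t-1}}.
\]
Then $n/\omega^{2t-1}\to0$. Since $t\ge2$, we also have $\omega/v_0\to0$. We show that Theorem~\ref{thm:cont} applies, with $\tau=\omega/v$, to the hypergraph induced on any set $V$ of size $v\ge v_0$.

Let
\[
S_p=\frac1n\sum_{a\in\F_2^h}\Bigl|\sum_{y\in V}(-1)^{a\cdot y}\Bigr|^p .
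\]
At most $S_p$ ordered $p$-tuples from $V$ have any given sum, and exactly $S_{2t}$ ordered $2t$-tuples have sum zero. Also $S_2=v$ and $S_{2t}\ge v^{2t}/n$. Put $\theta=(n/v)^{1/(2t-2)}$, so that $1\le\theta^2\le\eta\omega$. For $2\le j\le2t-2$ we have $\theta^j\le\theta^{2(j-1)}\le\eta\omega^{j-1}$, and H\"older's inequality gives
\begin{equation}\label{eq:codeg}
S_{2t-j}\le S_{2t}\Bigl(\frac{S_2}{S_{2t}}\Bigr)^{j/(2t-2)}\le S_{2t}\Bigl(\frac\theta v\Bigr)^j\le\eta\,\tau^{j-1}\frac{S_{2t}}v .
\end{equation}
So $j$ given vertices lie in at most $\eta\tau^{j-1}S_{2t}/v$ edges. This also holds for $j\in\{2t-1,2t\}$, because there is then at most one such edge, while $\eta\tau^{2t-1}S_{2t}/v\ge\eta\omega^{2t-1}/n\ge1$.

By \eqref{eq:codeg} with $j=2$, the zero-sum $2t$-tuples with a repeated entry number at most $\binom{2t}2vS_{2t-2}\le S_{2t}/2$. Hence $V$ contains $e\ge S_{2t}/(2\,(2t)!)>0$ edges. Thus $\eta S_{2t}\le\delta e$, and the hypothesis of Theorem~\ref{thm:cont} holds.

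Start with $V=\F_2^h$, and apply the theorem again to every resulting set of size at least $v_0$. Each round at least halves the number of edges, so there are at most $2th+1$ rounds. We end with at most $2^{c\omega h(2th+1)}=2^{O(k)}$ sets of size less than $v_0$, and every independent set lies in one of them. If $\ker M$ has distance more than $2t$, the columns of $M$ form an independent set of the hypergraph. The probability of this is at most $2^{O(k)}(v_0/n)^k=2^{O(k)}(\eta\omega)^{-(t-1)k}$.
\end{IEEEproof}

\begin{prop}\label{prop:lower}
W.h.p.,
$\rho_f\ge\min\bigl\{l,\ 2t\log k-\log l,\ \tfrac{t-1}R\log k\bigr\}-O(\log\log k)$.
\end{prop}
\begin{IEEEproof}
If $\rho_f\le h\le l$, then $LF$ is separating for some $L\in\F_2^{h\times l}$ of rank $h$. We take a union bound over $L$.

First let $l\le k/\log^2k$, and put $h=\min\{l-1,\lfloor2t\log k-\log l-2\log\log k\rfloor\}$. Append a row to $L$ to get $L'$ of rank $h+1$. The matrix $L'F$ is uniform. If $LF$ is separating, then $L'Fz=(0,\dots,0,1)^{\mathsf T}$ has no solution of weight $2t$. By Lemma~\ref{lem:janson}, this has probability at most $2\exp(-\frac c2l\log^2k)$. There are at most $2^{2tl\log k}$ choices of $L$, so w.h.p.\ $\rho_f>h$.

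Now let $l>k/\log^2k$. With probability at least $1-k^{2t}2^{-l}$, the kernel of $F$ has no non-zero word of weight at most $2t$. The same is then true of every separating matrix. Put
\[
h=\min\{h^*,\ \lfloor R^{-1}(t-1)(\log k-3\log\log k)\rfloor\}.
\]
There are at most $2^{hl}\le(k/\log^3k)^{(t-1)k}$ choices of $L$. By Lemma~\ref{lem:count}, the probability that $\ker LF$ has distance more than $2t$ for one of them is at most $(C/\log k)^{(t-1)k}=o(1)$. So w.h.p.\ $\rho_f>h$. The claim follows, since $2t\log k-\log l=h^*+O(\log\log k)$ in this range.
\end{IEEEproof}

\subsection{Coding Schemes}
The first scheme uses a few rows of $F$ directly, and uses the other rows to remove the remaining words of low weight.

\begin{prop}\label{prop:upper}
W.h.p., $\rho_f\le\min\{l,\ 2t\log k-\log l\}+O(\log\log k)$.
\end{prop}
\begin{IEEEproof}
Since $F$ is separating, $\rho_f\le l$. At most $k^{2t}$ non-zero vectors have weight at most $2t$, so $LF$ is separating with positive probability for a random $L$ with $\lceil2t\log k\rceil+1$ rows. This settles the case $l\le\log^2k$.

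Let $l>\log^2k$ and $h=\lceil2t\log k-\log l+\log\log k\rceil$. Let $F_0$ consist of the first $h$ rows of $F$, and $F_1$ of the other $l-h\ge l/2$ rows. Put
\[
Z=\{z:1\le w_H(z)\le2t,\ F_0z=0\}.
\]
Then $\E|Z|\le l/\log k$, so w.h.p.\ $|Z|\le l/4$. As $F_1$ is independent of $Z$, it is w.h.p.\ injective on the span of $Z$.

Let $j=\lceil\log k\rceil$. For a coordinate $i$, the probability that $Z$ contains $j$ linearly independent vectors with $z_i=1$ is at most $(k^{2t-1}2^{-h})^j\le(\log k)^{-j}=o(1/k)$. So w.h.p., for every $i$, the supports of the vectors of $Z$ with $z_i=1$ cover fewer than $2tj$ coordinates. We can then colour the coordinates greedily with $2tj$ colours, so that no vector of $Z$ has a repeated colour in its support.

Assign distinct BCH columns to the colours, using a field of size $O(\log k)$. Let $W$ be the matrix whose $i$th column is the one assigned to the colour of $i$. It has $O(\log\log k)$ rows, and $Wz\ne0$ for all $z\in Z$ by (B1). Since $F_1$ is injective on the span of $Z$, some matrix $L_1F_1$ agrees with $W$ on that span. The rows of $F_0$ and $L_1F_1$ together form a separating matrix.
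\end{IEEEproof}

The second scheme chooses the locators so that many rows of $H_x$ lie in $\row(F)$.

\begin{lem}\label{lem:second}
Let $R\ge1/3$, let $32k\le Q=2^m<64k$, and put
\[
m_0=\lceil\log(40t^2)\rceil,\qquad h=\min\Bigl\{tm,\ \Bigl\lfloor\frac{m-m_0}{1-R}\Bigr\rfloor\Bigr\},
\]
with $h=tm$ if $R=1$. W.h.p.\ there is a locator sequence $x$ of length $k$ such that the first $h$ rows of $H_x$ lie in $\row(F)$.
\end{lem}
\begin{IEEEproof}
Let $A_x$ consist of the first $h$ rows of $H_x$, and $\psi(\xi)$ of the first $h$ bits of $\phi(\xi)$. The uniform distribution on locator sequences is pointwise at most $(32/31)^k$ times the uniform distribution on $\F_Q^k$. By (B2), the matrix $A_x$ therefore has rank less than $h$ with probability at most $2^h\bigl(\frac{32}{31}(\frac12+t/\sqrt Q)\bigr)^k=o(1)$. So the set $\Omega$ of locator sequences for which $A_x$ has rank $h$ contains at least half of them.

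Let $P,P'\in\F_2^{j\times h}$ have rank $j$, and let $\xi,\xi'$ be independent and uniform in $\F_Q$. By Parseval's identity and (B2), the squares of the point probabilities of $P\psi(\xi)$ add up to at most
\[
\pi_j=2^{-j}+4t^2/Q .
\]
By the Cauchy--Schwarz inequality, $\Pr[P\psi(\xi)=P'\psi(\xi')]\le\pi_j$.

For independent uniform $x,y\in\Omega$, let $J=\dim(\row(A_x)\cap\row(A_y))$. If $J=j\ge1$, then $PA_x=P'A_y$ for some $P,P'$ of rank $j$. Hence
\[
\Pr[J=j]\le4\cdot2^{2h^2}(32/31)^{2k}\pi_j^k .
\]

Let $K$ be spanned by $D=(1-R)k$ independent uniform vectors, and let $X$ be the number of $x\in\Omega$ with $K\subseteq\ker A_x$. One sequence is counted with probability $2^{-hD}$. Two sequences whose row spaces meet in dimension $j$ are both counted with probability $2^{-(2h-j)D}$. Therefore
\[
\frac{\E X^2}{(\E X)^2}=\E\,2^{DJ}\le1+4\cdot2^{2h^2}\sum_{j=1}^h\Bigl((32/31)^2\,2^{(1-R)j}\pi_j\Bigr)^k .
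\]
For $1\le j\le h$,
\[
2^{(1-R)j}\pi_j=2^{-Rj}+4t^2\,2^{(1-R)j-m}\le2^{-1/3}+0.1<0.9 .
\]
Since $0.9\,(32/31)^2<0.96$ and $h=O(\log k)$, the ratio is $1+o(1)$. By Chebyshev's inequality, $X>0$ w.h.p. Finally, $\ker F\subseteq\ker A_x$ is equivalent to $\row(A_x)\subseteq\row(F)$.
\end{IEEEproof}

The other rows of $H_x$ need to be reproduced only on vectors of low weight. The next lemma does this, and involves no randomness.

\begin{lem}\label{lem:cover}
Let $[k]$ be partitioned into $n$ classes and let $2t\le a\le n$. Suppose that the columns of $F$ in any $a$ classes are linearly independent. Then for every $W\in\F_2^{g\times k}$ there is a matrix $W'$ with $\row(W')\subseteq\row(F)$ and at most
\[
g\prod_{i=0}^{t-1}\frac{n-i}{a-i}+O_n(1)
\]
rows, such that $W'z=0$ and $w_H(z)\le2t$ imply $Wz=0$.
\end{lem}
\begin{IEEEproof}
Call a union of $a$ classes a window. There are $N=\binom na$ windows, and any $t$ classes lie in $N'=\binom{n-t}{a-t}$ of them. By the hypothesis, for every row vector $v$ and every window $I$ there is $v^I\in\row(F)$ that agrees with $v$ on $I$.

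Put $b=\lceil g/N'\rceil+N$. Pad $Wz$ with zeros to $N'$ symbols of $\F_{2^b}$, and encode it in an $[N,N']$ Reed--Solomon code whose positions are the windows. The symbol at position $I$ is $W_Iz$ for some binary $b\times k$ matrix $W_I$. Let $W'$ consist of all the vectors $v^I$, where $I$ is a window and $v$ is either a row of $W_I$ or the indicator vector of a class. It has $N(b+n)=gN/N'+O_n(1)$ rows, as required.

Suppose that $W'z=0$ and $w_H(z)\le2t$. The support of $z$ lies in some window, so $z$ has even weight in every class. The support therefore meets at most $t$ classes and lies in at least $N'$ windows. For each of these windows, $W_Iz=0$. A Reed--Solomon codeword of dimension $N'$ with $N'$ zero symbols is zero, so $Wz=0$.
\end{IEEEproof}

\subsection{Proof of Theorem~\ref{thm:random}}
\begin{IEEEproof}
(a) Both $F$ and a BCH matrix $H_x$ with $t\log k+O(1)$ rows are separating, so Lemma~\ref{lem:sep} gives the upper bound. Let $N=\Theta(k^t)$ be the number of vectors of weight at most $t$. The expected number of ordered pairs of them with the same function value is at most $N+N^22^{-l}$, and w.h.p.\ the actual number is at most $\log k$ times this. By the Cauchy--Schwarz inequality, these vectors then take at least $\min\{N,2^l\}/(2\log k)$ values. Lemma~\ref{lem:pack} gives the lower bound.

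(b) For $R\le(t-1)/(2t-1)$ we have
\[
\tfrac{t-1}R\log k\ge2t\log k-\log l-O(1).
\]
Indeed, if $R\le(t-1)/(2t)$ the left side is at least $2t\log k$, and otherwise $\log l=\log k-O(1)$. So the formula for $\rlc$ follows from Propositions~\ref{prop:lower} and~\ref{prop:upper} and Lemma~\ref{lem:sep}.

Now let $l\le2t\log k-2\log\log k$. By Lemma~\ref{lem:janson}, the probability that some $y$ has $\|y\|>2t$ is at most $2k^{2t}\exp(-c\log^2k)=o(1)$. If there is no such $y$, then every $g$ satisfying \eqref{eq:coset} is injective, and $\rc\ge l$.

(c) The lower bound and the upper bound $2t-1$ follow from the same two propositions and Lemma~\ref{lem:sep}. For the bound $\beta_t(R)$ we may assume, by passing to subsequences, that $R$ tends to a limit $R_*$. Note that $R\ge1/3$. Take $x$ and $h$ from Lemma~\ref{lem:second}, so that $h=(1/(1-R_*)+o(1))\log k$. Let $W$ consist of the last $tm-h$ rows of $H_x$.

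Fix a large $n$, put $a=\lfloor R_*n\rfloor-1$, and divide $[k]$ into $n$ classes of nearly equal size. For large $k$, any $a$ classes have at most $l-k/(2n)$ coordinates, so the hypothesis of Lemma~\ref{lem:cover} holds w.h.p. If $w_H(z)\le2t$ and $A_xz=0$, $W'z=0$, then $H_xz=0$, and $z=0$ by (B1). So $A_x$ and $W'$ together form a separating matrix, and
\[
\rho_f\le h+(tm-h)\prod_{i=0}^{t-1}\frac{n-i}{a-i}+O_n(1).
\]
The product tends to $R_*^{-t}$ as $n\to\infty$. Lemma~\ref{lem:sep} now gives the claim.

(d) Here $h\ge t(m-m_0)$ in Lemma~\ref{lem:second}, so the matrix $W$ of the last $tm-h$ rows of $H_x$ has $O(1)$ rows. Since $R\ge1/2$, Lemma~\ref{lem:cover} applies w.h.p.\ with $n=8t$ nearly equal classes and $a=2t$. It gives a matrix $W'$ with $O(1)$ rows. Take $x'$ from (B3), and let the parity of $u$ be
\[
H_{x'}^{-1}\begin{pmatrix}A_xu\\0\end{pmatrix},\quad\text{followed by $2t$ copies of }W'u .
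\]
This is a linear function of $Fu$, and its length is $t\log k+O(1)$.

Let $1\le w_H(z)\le2t$. If $W'z\ne0$, the parity of $z$ has weight at least $2t$. Otherwise $Wz=0$, the first part of the parity equals $H_{x'}^{-1}H_xz$, and (B3) applies. In both cases the codeword of $z$ has weight at least $2t+1$. Thus $\rlc\le t\log k+O(1)$. The parity vanishes on $\ker F$, so $\ker F$ has no non-zero word of weight at most $2t$, and \eqref{eq:hamming} gives the matching lower bound on $r_f$.
\end{IEEEproof}

\begin{rem}
The proof also gives a threshold for classical codes. Fix $t\ge2$, and let $K$ be a random binary linear code of length $k$ and fixed rate $\kappa\in(0,1)$. If $\kappa<1/t$, then $h=tm$ in Lemma~\ref{lem:second} for large $k$, so w.h.p.\ $K$ lies in a shortened BCH code of redundancy $t\log k+O(1)$. If $\kappa>1/t$, then by Proposition~\ref{prop:lower}, w.h.p.\ every linear code of distance at least $2t+1$ that contains $K$ has redundancy at least $(\min\{2t-1,\frac{t-1}{1-\kappa}\}-o(1))\log k$. This coefficient is larger than $t$.
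\end{rem}

\section{Discussion}
We showed that computing the parity from the value of a linear function costs at most a factor of two in redundancy, and that this factor is the best possible over every field and for every number of errors. Over the binary field and for fixed $t$, the cost is an additive constant when the kernel has $2t+2$ disjoint information sets. For random binary functions and fixed $t\ge2$, we located the threshold for the asymptotic optimality of linear coset-wise coding at $l/k=1-1/t$.

Three points remain open. First, the bounds in Theorem~\ref{thm:random}(c) meet only at the two ends of their range. Second, our lower bounds for random functions cover non-linear coset-wise codes only up to rank about $2t\log k$. We do not know whether such codes have the same threshold as linear ones. Third, Theorem~\ref{thm:embed} and Lemma~\ref{lem:second} prove that suitable locators exist but give no efficient way to find them, and we do not know whether $2t+1$ disjoint information sets suffice in Theorem~\ref{thm:embed}.

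\end{document}
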